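# Inverting Deep Generative Models with One Spare Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei, Jalal, Dhillon and Dimakis showed that inverting a ReLU generator is NP-hard in the worst case, and easy when the weights are random and every layer expands. We ask what remains of the hardness when an arbitrary generator and its latent code are slightly perturbed, with no expansion at all.

The answer turns on a single neuron. Suppose the latent code has $k$ real coordinates and the weights have polynomially many random low-order bits. If every layer has at least $k+1$ active neurons, the code can be recovered exactly in polynomial time, for arbitrary widths and any fixed depth. If the output layer has only $k$, the problem stays NP-hard under randomized reductions, even when the solution is unique. When only the first layer is perturbed, a rank condition gives an algorithm that is also polynomial in the depth, and that recovers a binary code from one output. The same method recovers a generic signal of *any* finite-precision ReLU generator from $k+1$ random linear measurements.

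The algorithms first use lattice reduction to extract, from one observation, the whole affine space on which it lies. They tolerate only exponentially small noise.

## 1 Introduction

Inverting a generator $G:\mathbb R^k\to\mathbb R^{n_d}$ means finding the latent code $z^*$ from $G(z^*)$. For a ReLU network this is linear algebra once we know which neurons are active. Lei et al. [1] proved that inversion is NP-hard for two layers with a binary code, and for four layers with a real code. They also gave a polynomial-time algorithm under two assumptions: the weights are Gaussian, and each layer is $2.1$ times wider than the previous one.

Their hard instances have small integer weights and very few outputs. Their easy instances have random weights and many outputs. This suggests a question in the spirit of smoothed analysis [2]:

> If an arbitrary generator and an arbitrary code are perturbed slightly, how many active neurons does efficient inversion need?

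Earlier guarantees for gradient methods use Gaussian weights with logarithmic expansion [3, 4], or with an expansion factor depending only on the depth $d$ [5]. Joshi et al. [6] and Cocola [7] allow Gaussian layers to contract. Up to logarithms, they require widths $n_i\gtrsim 5^ik$ and $n_i\ge k\,\mathrm{poly}(d)$ respectively. Aberdam et al. [8] derive invertibility conditions from the sparsity of the hidden layers, and Keles and Hegde [9] sharpen the worst-case hardness. For compressed sensing with an arbitrary generator of width $n$, Bora et al. [10] use $O(kd\log n)$ measurements, with no guarantee of efficient decoding.

Our tool is lattice basis reduction [11], whose use on random subset sums goes back to [12, 13]. Gamarnik, Kızıldağ and Zadik [14] use it to recover a discrete vector from one linear measurement. It also solves noiseless phase retrieval with $k+1$ samples [15, 16], where the real unknowns can be eliminated because the matrix multiplying them is known. In a deep generator that matrix depends on the unknown activations, so we must first find the eliminating relations from the observation itself. This step resembles the orthogonal lattice attack of Nguyen and Stern [17]. We also expand the network as a sum over paths. A related bound on the rational span of a network's values underlies the depth lower bounds of Krishnan and Mossel [18].

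**Our Contributions.** We locate the threshold exactly.

| Fewest active neurons in a layer | Inversion after perturbation, at fixed depth |
|---|---|
| at most $k-1$ | the code is not determined |
| $k$ | NP-hard, even if the code is determined (Theorem 1) |
| at least $k+1$ | polynomial time (Theorem 2) |

Theorem 3 gives time polynomial in the depth when only the first layer is finely perturbed, and it covers binary codes. For suitably rounded Gaussian networks, it follows that widths $n_i\ge2.1k$ suffice, however much the layers contract (Corollary 1). For two layers, logarithmically many random bits per weight suffice at the price of more outputs (Theorem 4). Theorem 5 treats linear measurements and needs no randomness in the generator.

These are results about the realizable problem. They need weights of finite precision and a code that is random at a finer scale. They do not replace the noise-tolerant guarantees cited above.

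## 2 Setup

Let $G=\phi_d\circ\cdots\circ\phi_1$ with $d\ge2$, where $\phi_i(a)=\mathrm{ReLU}(W_ia+\theta_i)$ and $W_i\in\mathbb R^{n_i\times n_{i-1}}$. Except in Theorem 3, $n_0=k\ge1$. Put $n=1+\max_{0\le i\le d}n_i$. Logarithms are binary, and $C$ is a sufficiently large absolute constant.

A neuron is *active* if its pre-activation at $z^*$ is positive. The active neurons of layer $i$ form the set $I_i$, and $(I_1,\dots,I_d)$ is the *configuration*.

A *$b$-bit number* is a multiple of $2^{-b}$ in $[-2^b,2^b]$, where $b\ge1$. A random number *has $h$ random bits* if no value has probability above $2^{-h}$. A standard Gaussian rounded to the nearest $b$-bit number has $b$ random bits. Any number whose last $h$ binary digits are redrawn uniformly has $h$ random bits, however small the change.

Suppose all weights and biases are $b$-bit numbers. Freezing the configuration makes the network affine, and summing over paths gives

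$$2^{bd}\,G(z^*)_{I_d}=Jz^*+\beta. \tag{1}$$

Here $J$ and $\beta$ have integer entries of absolute value at most $Q(b):=d(n4^b)^d$.

**Assumption 1.** The code is $z^*=z_0+\sigma\xi$, where $z_0$ is arbitrary, $0<\sigma\le1$, and $\xi\sim\mathcal N(0,\mathrm{Id}_k)$ is independent of everything else.

This assumption is in force throughout. Fix a failure parameter $\delta\in(0,1)$, and take $\sigma$ and $\delta$ rational. The algorithm receives a rational vector $x$ with $\|x-G(z^*)\|_2\le2^{-N}$, where $N$ is a fixed polynomial in $n,d,b,\log(1/\sigma)$ and $\log(1/\delta)$. *Polynomial time* refers to these parameters and the input length.

We say the algorithm *recovers* $z^*$ if it outputs a rational affine map $L$ with $L(G(z^*))=z^*$. An exact observation then gives $z^*$ exactly.

## 3 Invertibility for Perturbed ReLU Networks

Almost surely the configuration is constant near $z^*$. If some layer has fewer than $k$ active neurons, then $\operatorname{rank}J<k$, and $G$ is constant on a segment through $z^*$. This section treats the remaining cases. All proofs are in the Appendix.

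### 3.1 Finding the Affine Piece

We use lattice reduction in the following standard form.

**Lemma 1.** *Given a rational basis of a lattice of rank $r$ and a rational $R>0$, one can find in polynomial time lattice vectors of norm at most $2^{r/2}R$ whose span contains every lattice vector of norm at most $R$. The same holds for the lattice $\{c\in\mathbb Z^r:Mc=0\}$, given a rational matrix $M$.*

By (1), the observation lies on an affine space defined over the integers. A generic point of this space satisfies no other small integer relation, so one point reveals the whole space. For an integer bound $Q\ge1$, set

$$R_0=2n(nQ)^k,\quad R_1=2^nR_0,\quad H=nQR_1,\quad \tau=\frac{\delta\,(\sigma/2)^k}{2(2H+1)^k},\quad K=\lceil 2R_1/\tau\rceil .$$

> **Algorithm 1: Integer relations.**
> *Input:* $\tilde y\in\mathbb Q^m$, with $m\le n$.
> 1. Apply Lemma 1 with radius $R_0$ to $\{(v,\,K(\langle v,\tilde y\rangle-s)):v\in\mathbb Z^m,\ s\in\mathbb Z\}$.
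> 2. Output the matrix $V$ whose rows are the returned $v$, and the vector $t$ of the corresponding $s$.

**Lemma 2 (One Point Reveals Its Affine Space).** *With probability at least $1-\delta$ over $\xi$, the following holds simultaneously for all $m\le n$, all $J\in\mathbb Z^{m\times k}$ with entries bounded by $Q$, and all $\beta\in\mathbb Z^m$. Let $y=Jz^*+\beta$ and $\|\tilde y-y\|_2\le1/K$. Then:*

1. *$y_j\neq0$ if and only if $|\tilde y_j|>\tau/2$.*
2. *The output of Algorithm 1 satisfies $\ker V=\operatorname{col}J$ and $t=Vy$.*

For a generator we take $Q=Q(b)$ and $N\ge bd+\log K$. Part 1, applied to $2^{bd}x$, identifies $I_d$. Algorithm 1, applied to $2^{bd}x_{I_d}$, then gives $V$ and $t$ for (1). We call this the *first stage*. It does not use the values of the weights.

If $J$ is square and invertible, the first stage learns nothing. One extra output can yield a relation with polynomially many digits, and we will decode the configuration from those digits.

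### 3.2 Hardness without a Spare Neuron

**Theorem 1 (Hardness with $k$ Active Outputs).** *From a 3-CNF formula $\psi$ on $k$ variables one can construct in polynomial time a three-layer generator $G_\psi:\mathbb R^k\to\mathbb R^k$ with the following property. Suppose $\psi$ has exactly one satisfying assignment $u\in\{\pm1\}^k$. Let $G$ be any generator whose parameters are within $\rho\le n^{-6}$ of those of $G_\psi$, and let $z^*=u+\xi/n$. Then, as $n\to\infty$:*

1. *With probability $1-o(1)$, we have $|I_1|=|I_2|=k+1$, $|I_3|=k$ and $\operatorname{sign}z^*=u$, and $z^*$ is the only preimage of $G(z^*)$.*
2. *The law of $G(z^*)$ is within total variation distance $o(1)$ of $\mathcal N(\mathbf 1,n^{-2}\mathrm{Id})$.*

*Consequently, for any efficiently samplable perturbation of this size, no polynomial-time algorithm recovers $z^*$ with probability at least $1/2$ on these instances, unless $\mathrm{NP}=\mathrm{RP}$.*

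The allowed perturbations include ones that meet the randomness hypotheses of the next two theorems.

### 3.3 Inverting Networks of Fixed Depth

A *path* $\pi=(\pi_1,\dots,\pi_{d-1})$ chooses one neuron in each hidden layer, so there are $P=n_1\cdots n_{d-1}$ paths. A path is *active* if all its neurons are. Define

$$M_\pi=(W_d)_{I_d,\pi_{d-1}}\Big(\prod_{i=2}^{d-1}(W_i)_{\pi_i,\pi_{i-1}}\Big)(W_1)_{\pi_1,:}\ ,\qquad M(c)=\sum_\pi c_\pi M_\pi .$$

If $c^*$ is the indicator vector of the active paths, then $M(c^*)=2^{-bd}J$. Hence $VM(c^*)=0$. This is a linear system for $c^*$ in which $z^*$ no longer appears.

> **Algorithm 2: Decoding the configuration.**
> 1. Run the first stage to obtain $I_d$ and $V$.
> 2. Apply Lemma 1 with radius $P$ to $\{c\in\mathbb Z^P:VM(c)=0\}$.
> 3. Declare a hidden neuron active if it lies on a path in the support of a returned vector.
> 4. Compute $J$ and $\beta$ for this configuration. Output $L(x)=J^+(2^{bd}x_{I_d}-\beta)$, where $J^+$ is the pseudoinverse.

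**Theorem 2 (One Spare Neuron Suffices).** *Let the weights be independent $b$-bit numbers, each with*

$$h\ge3P^2+nd+\log(nd/\delta)$$

*random bits. Let the biases be arbitrary $b$-bit numbers. With probability at least $1-2\delta$, the following holds: if $|I_i|\ge k+1$ for all $1\le i\le d$, then Algorithm 2 recovers $z^*$. Its running time is polynomial in $P$ and the parameters of Section 2, and hence polynomial for every fixed depth.*

### 3.4 Arbitrary Depth and Binary Codes

We can avoid enumerating paths when the first layer is stored more finely than the others. Here we allow a mixed code $(z^*,u)\in\mathbb R^k\times\{\pm1\}^\ell$, with $k\ge0$ and $u$ arbitrary. Write the first pre-activation as $Wz^*+U\bar u$, where $\bar u=(u,1)$. The last column of $U$ is the bias.

Suppose layers $2,\dots,d$ have $b_0$-bit parameters, with $b_0\le b$. Freezing the configuration gives

$$2^{b_0d}\,G(z^*,u)_{I_d}=\Delta(Wz^*+U\bar u)+\gamma, \tag{2}$$

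where $\Delta$ and $\gamma$ have integer entries bounded by $Q(b_0)$. Up to scale, $\Delta$ is the Jacobian of the active outputs with respect to the first pre-activations.

**Theorem 3 (Arbitrary Depth).** *Let the entries of $W$ and $U$ be independent $b$-bit numbers with $h\ge Cn^6db_0+\log(1/\delta)$ random bits. Let the later layers be arbitrary, with $b_0$-bit parameters. There is a polynomial-time algorithm for which, with probability at least $1-2\delta$, the following holds: if $\operatorname{rank}\Delta\ge k+1$, the algorithm finds $u$ and recovers $z^*$. The algorithm does not need the parameters of the later layers.*

For $k=0$, one output with $\Delta\ne0$ reveals the entire binary code. In the binary hardness construction of [1], a satisfying assignment turns every hidden neuron off. That construction therefore has $\Delta=0$, the one excluded case.

**Corollary 1 (Gaussian Networks of Any Shape).** *Let $n_i\ge2.1k$ for all $i\ge1$, and let $z^*\sim\mathcal N(0,\mathrm{Id})$. Draw the parameters as independent standard Gaussians and round them in one of two ways.*

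1. *The depth is fixed, there are no biases, and all weights are rounded to $b=\lceil3P^2+nd+\log(nd/\delta)\rceil$ bits.*
2. *The depth is arbitrary. Layers $2,\dots,d$ have no biases and are rounded to $b_0=7+\lceil\log(nd/\delta)\rceil$ bits. The first layer, with its bias, is rounded to $b=\lceil Cn^6db_0+\log(1/\delta)\rceil$ bits.*

*In either case, $z^*$ is recovered in polynomial time with probability at least $1-3\delta-de^{-\Omega(k)}$.*

The layer-wise algorithm of [1] asks for $n_i\ge2.1\,n_{i-1}$. Here each width is compared only with the latent dimension.

## 4 Extensions

### 4.1 Few Random Bits

For two layers, a few more outputs let us replace the second lattice by Gaussian elimination. In step 2 of Algorithm 2, return a basis of the real kernel of $c\mapsto VM(c)$. This is similar in spirit to the subspace test in MUSIC [19].

**Theorem 4.** *Let $d=2$, and fix $z_0$ and the $b$-bit biases. Let the weights be independent $b$-bit numbers with $h\ge\log(2n_1/\delta)$ random bits. With probability at least $1-2\delta$, the following holds: if $|I_2|\ge k+n_1/k$, the modified algorithm finds the configuration in polynomial time. It then recovers $z^*$ whenever $z^*$ is the only preimage of $G(z^*)$.*

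For $n_1=O(k)$ and constant $\delta$, this needs $k+O(1)$ active outputs and $O(\log k)$ random bits per weight.

### 4.2 Linear Measurements

Suppose we observe $AG(z^*)$ and want the signal $G(z^*)$. If the signal had bounded precision, one measurement would suffice by [14]. The next theorem handles continuous codes.

**Theorem 5.** *Let $G$ be any generator with $b_0$-bit parameters. Let $A$ have $k+1$ rows and independent $b$-bit entries, $b\ge b_0$, with $h\ge Cn^3db_0+\log(1/\delta)$ random bits. Given $A$, and $AG(z^*)$ to within $2^{-N}$, a polynomial-time algorithm outputs with probability at least $1-2\delta$ a rational affine map $L$ such that $L(AG(z^*))=G(z^*)$. It does not need the parameters of $G$.*

There is no conflict with NP-hardness, because the algorithm finds the signal and not the code.

### 4.3 Noise

Under the hypotheses of Theorem 2, exponentially small noise is unavoidable. Add a constant output $\mathrm{ReLU}(1)$ to $G_\psi$, so that every layer has $k+1$ active neurons. After perturbation, this output equals $1+O(n^3\rho)$. If noise of that size is allowed, the reduction can report the value $1$, and it works as before. Theorem 2 permits $\rho=2^{h-b}$. So unless $\mathrm{NP}=\mathrm{RP}$, an efficient algorithm needs at least $b-h-O(\log n)$ binary digits of the observation.

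## 5 Conclusion

After a small perturbation, exact inversion of a fixed-depth ReLU generator does not require expansion. It is NP-hard with $k$ active neurons in the tightest layer, and solvable in polynomial time with $k+1$. We have not shown that Theorem 2 can be made polynomial in the depth when all layers have the same precision. We also leave open whether logarithmically many random bits suffice beyond two layers.

## Appendix A Theoretical Analysis

We repeatedly use the Schwartz–Zippel bound in the following form. A nonzero polynomial of degree $D$, evaluated at independent numbers that each have $h$ random bits, vanishes with probability at most $D2^{-h}$. The usual induction on the number of variables proves this.

### A.1 Finding the Affine Piece

**Proof of Lemma 1.** The algorithm of [11] computes in polynomial time a basis $f_1,\dots,f_r$ whose Gram–Schmidt vectors satisfy $\|f_j\|^2\le2^{i-1}\|f_i^*\|^2$ for $j\le i$. Let $i$ be the largest index with $\|f_i^*\|\le R$, and return $f_1,\dots,f_i$. If there is no such index, return nothing.

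The returned vectors have norm at most $2^{r/2}R$. A lattice vector whose last nonzero coefficient has index $j>i$ has norm at least $\|f_j^*\|>R$. So the returned vectors span all lattice vectors of norm at most $R$.

For the second claim, clear denominators in $M$. Apply the first claim to $\{(c,TMc):c\in\mathbb Z^r\}$, with an integer $T>2^{r/2}R$. Every returned vector has norm below $T$, which forces $Mc=0$. ∎

**Proof of Lemma 2.** Call $z^*$ *generic* if

$$\operatorname{dist}(\langle g,z^*\rangle,\mathbb Z)>\tau\qquad\text{for all }g\in\mathbb Z^k\text{ with }0<\|g\|_\infty\le H. \tag{3}$$

The sum of a unimodal density over a translate of $\mathbb Z$ is at most its integral plus its maximum. Hence $z^*\bmod1$ has density at most $(2/\sigma)^k$ on the torus. Under the uniform measure on the torus, each $g$ violates (3) with probability $2\tau$. So (3) fails with probability at most

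$$(2H+1)^k\cdot2\tau\cdot(2/\sigma)^k=\delta.$$

Assume from now on that (3) holds.

*Part 1.* If row $j$ of $J$ is nonzero, then $|y_j|>\tau$ by (3). Otherwise $y_j$ is an integer. Thus $y_j=0$ or $|y_j|>\tau$. The claim follows because $|\tilde y_j-y_j|\le1/K\le\tau/4$.

*Part 2.* By Cramer's rule, the left kernel of $J$ is spanned by integer vectors $v$ with entries bounded by $(nQ)^k$. For such a $v$, put $s=\langle v,\beta\rangle=\langle v,y\rangle$. Then $K|\langle v,\tilde y\rangle-s|\le\|v\|$, so the corresponding lattice vector has norm at most $R_0$. By Lemma 1, the row space of $V$ contains the left kernel.

Conversely, a returned lattice vector has norm at most $R_1$. Its pair $(v,s)$ therefore satisfies

$$|\langle J^\top v,z^*\rangle+\langle v,\beta\rangle-s|=|\langle v,y\rangle-s|\le2R_1/K\le\tau,\qquad\|J^\top v\|_\infty\le H .$$

By (3), $J^\top v=0$. Then $\langle v,y\rangle$ is an integer within $\tau<1$ of $s$, so it equals $s$. Hence the row space of $V$ is exactly the left kernel of $J$, and $t=Vy$. ∎

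### A.2 Hardness

**Proof of Theorem 1.** Repeat literals if necessary, so that every clause has exactly three.

*Construction.* The first layer contains a neuron $p_\lambda$ for each literal $\lambda$. It computes $\mathrm{ReLU}(z_j)$ for the positive literal of variable $j$, and $\mathrm{ReLU}(-z_j)$ for the negative one. The second layer computes each $|z_j|$ as the sum of these two neurons. For each clause $\Gamma$, it also computes

$$q_\Gamma=\mathrm{ReLU}\Big(\sum_{\lambda\in\Gamma}(p_{\neg\lambda}-4p_\lambda)\Big).$$

Each hidden layer has one additional constant neuron $\mathrm{ReLU}(1)$. The output pre-activations are

$$f_j(z)=|z_j|-\sum_\Gamma q_\Gamma .$$

All parameters are integers in $[-12,12]$. By induction over the three layers, corresponding pre-activations of $G$ and $G_\psi$ differ by at most

$$\varepsilon(1+\|z\|_\infty),\qquad\varepsilon=O(n^3\rho)=O(n^{-3}). \tag{4}$$

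*The unperturbed map.* Let $T=\|z\|_\infty>0$ and $\mu=\min_j|z_j|$. If $\mu\le T/2$, two coordinates of $f(z)$ differ by at least $T/2$.

If $\mu>T/2$, then a clause satisfied by $\operatorname{sign}z$ has pre-activation at most $2T-4\mu<0$, while a violated clause has $q_\Gamma>3T/2$. So in this case exactly one of the following holds:

- $\operatorname{sign}z=u$ and $f_j(z)=|z_j|$ for all $j$;
- $f_j(z)<-T/2$ for all $j$.

In every case, $\|f(z)\|_\infty\ge T/4$.

*Locating the preimages.* Let $\mathcal B=\{z:\|z-u\|_\infty\le1/4\}$, and suppose $\|G(z)-\mathbf1\|_\infty\le1/8$. All outputs are positive, so they equal their pre-activations. By (4), $T/4\le9/8+\varepsilon(1+T)$, which gives $T\le5$ for large $n$. Using (4) again, $\|f(z)-\mathbf1\|_\infty\le1/4$.

It follows that $\mu\ge3/4$ and $T-\mu\le1/2$, so $\mu>T/2$. Since $f(z)$ is positive, the first alternative holds. Hence $z\in\mathcal B$.

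*The map on $\mathcal B$.* On $\mathcal B$, every pre-activation of $G_\psi$ has constant sign and absolute value at least $1/2$. By (4), $G$ has the same configuration there, with $k+1$, $k+1$ and $k$ active neurons. So on $\mathcal B$,

$$G(z)=\mathbf1+a+(S+E)(z-u),\qquad S=\operatorname{diag}(u).$$

Bound (4) gives $\|a\|_\infty\le2\varepsilon$ and $\|E\|_{\infty\to\infty}\le9\varepsilon$. In particular, $G$ is injective on $\mathcal B$.

With probability $1-o(1)$ we have $\|\xi\|_\infty\le n/16$. Then $z^*\in\mathcal B$ and $\|G(z^*)-\mathbf1\|_\infty\le1/8$. This proves part 1.

On the same event, $G(z^*)=\mathbf1+a+(S+E)\xi/n$. The matrix $S$ is orthogonal. By Pinsker's inequality, the law of the right-hand side is within $O(n\|a\|_2+\|E\|_F)=o(1)$ of $\mathcal N(\mathbf1,n^{-2}\mathrm{Id})$. This proves part 2.

*The reduction.* Given $\psi$, sample $G$. Independently sample $x\sim\mathcal N(\mathbf1,n^{-2}\mathrm{Id})$ to polynomially many digits, enough both to run the supposed algorithm and to evaluate its output $L$ at $x$ within $1/4$. Accept if $\operatorname{sign}L(x)$ satisfies $\psi$.

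An unsatisfiable formula is never accepted. A uniquely satisfiable one is accepted with probability at least $1/2-o(1)$. By the Valiant–Vazirani theorem [20], a randomized polynomial-time test for this promise problem implies $\mathrm{NP}=\mathrm{RP}$. ∎

### A.3 Exact Recovery at Fixed Depth

The next lemma is where the spare neuron is used. In it, the weights are indeterminates and the sets $I_i$ are fixed index sets.

**Lemma 3.** *Let $|I_i|\ge k+1$ for $1\le i\le d$, and let $c^*$ be the indicator vector of $\mathcal A=I_1\times\cdots\times I_{d-1}$.*

1. *Some $k\times k$ minor of $M(c^*)$ is a nonzero polynomial.*
2. *If $c_\pi\ne0$ for some $\pi\notin\mathcal A$, then some $(k+1)\times(k+1)$ minor of $[\,M(c^*)\mid M(c)e_1\,]$ is a nonzero polynomial.*

**Proof.** We prove part 2 first. Each set $I_i\setminus\{\pi_i\}$ has at least $k$ elements. So there are paths $\pi^1,\dots,\pi^k\in\mathcal A$ that share no neuron with each other or with $\pi$. Choose distinct outputs $o_1,\dots,o_{k+1}\in I_d$, and assign the weights as follows.

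- For each $j\le k$, give weight $1$ to the edges from input $j$ along $\pi^j$ to $o_j$.
- Give weight $1$ to the edges from input $1$ along $\pi$ to $o_{k+1}$.
- Give every other edge weight $0$.

Only these $k+1$ paths now have a nonzero matrix. Since $c^*_\pi=0$, the rows $o_1,\dots,o_{k+1}$ of $[\,M(c^*)\mid M(c)e_1\,]$ form

$$\begin{pmatrix}\mathrm{Id}_k&*\\0&c_\pi\end{pmatrix}.$$

Its determinant is $c_\pi\neq0$. Part 1 follows from the same assignment with $\pi$ omitted. ∎

**Proof of Theorem 2.** There are at most $2^{nd}$ configurations. The number of $c\in\mathbb Z^P$ with $\|c\|\le2^{P/2}P$ is at most $(3P\,2^{P/2})^P\le2^{3P^2}$.

For each configuration with all $|I_i|\ge k+1$, take the minor from part 1 of Lemma 3. Also take a minor from part 2 for each such $c$ that is not supported on $\mathcal A$. Since $c=0$ needs no minor, this makes at most $2^{3P^2+nd}$ polynomials. Each has degree at most $d(k+1)\le nd$. So with probability at least $1-\delta$, none of them vanishes at the actual weights.

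Assume this event and the event of Lemma 2. They cover all configurations at once, and in particular the true one. Thus $J$ has rank $k$.

Let $c$ be returned in step 2. Since $VM(c)=0$, the vector $M(c)e_1$ lies in $\ker V=\operatorname{col}M(c^*)$. All the minors in part 2 of Lemma 3 therefore vanish, so $c$ is supported on $\mathcal A$.

On the other hand, $c^*$ belongs to the lattice and has norm at most $P$. It therefore lies in the span of the returned vectors. Hence their supports cover exactly $\mathcal A$, and step 3 finds the configuration. By (1), step 4 recovers $z^*$.

The lattices have rank at most $\max(n+1,P)$ and entries of polynomial length, which gives the running time. ∎

### A.4 Exact Recovery at Arbitrary Depth

**Proof of Theorem 3.** Put $Q_0=Q(b_0)$ and $m=|I_d|$, and let $U_1,\dots,U_{\ell+1}$ be the columns of $U$. For a tuple $c=(E_1,\dots,E_{\ell+1},g)$ with $E_j\in\mathbb Z^{m\times n_1}$ and $g\in\mathbb Z^m$, define

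$$\Phi(c)=\sum_jE_jU_j+g .$$

The tuple $c$ has fewer than $n^3$ entries. With $c^*=(\bar u_1\Delta,\dots,\bar u_{\ell+1}\Delta,\gamma)$, equation (2) reads

$$2^{b_0d}G(z^*,u)_{I_d}=\Delta Wz^*+\Phi(c^*). \tag{5}$$

*The algorithm.* Run the first stage. The contribution of $u$ is part of the integer offset $\beta$, on which Lemma 2 places no bound. We obtain $V$ with $\ker V=\operatorname{col}(\Delta W)$. After rescaling $t$, we also obtain $t'=V\Phi(c^*)$.

Apply Lemma 1 with radius $R=n^3Q_0$ to the integer pairs $(c,\lambda)$ satisfying $V\Phi(c)=\lambda t'$. Take a returned pair with $\lambda\ne0$ and compute $c/\lambda$. Such a pair exists, because $(c^*,1)$ is a lattice vector of norm at most $R$. We show that $c/\lambda=c^*$.

*The good event.* Let $B=2^{n^3+1}RQ_0$. Consider any $m\le n$, any integer $m\times n_1$ matrix $\Delta$ of rank at least $k+1$, and any nonzero $c$, all with entries bounded by $B$. We claim that with probability at least $1-\delta$, simultaneously for all these choices,

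$$\operatorname{rank}[\,\Delta W\mid\Phi(c)\,]=k+1. \tag{6}$$

Fix one choice. Since $c\ne0$, some real matrix $U$ gives $\Phi(c)\ne0$. The column space of $\Delta$ has dimension at least $k+1$, so it contains a $k$-dimensional subspace that does not contain $\Phi(c)$. Some real $W$ makes $\Delta W$ span this subspace. Thus some $(k+1)\times(k+1)$ minor in (6) is a nonzero polynomial in $(W,U)$, of degree at most $n$.

There are at most $n(2B+1)^{2n^3}$ choices, and $\log B=O(n^3db_0)$. The claim follows by a union bound. This event does not involve the later layers.

*Correctness.* For a returned pair, the tuple $c-\lambda c^*$ has entries bounded by $B$ and satisfies $V\Phi(c-\lambda c^*)=0$. Hence $\Phi(c-\lambda c^*)\in\operatorname{col}(\Delta W)$. By (6), $c=\lambda c^*$.

Block $\ell+1$ of $c^*$ is $\Delta\neq0$, and block $j\le\ell$ is $u_j\Delta$. This determines $u$. By (6), $\Delta W$ has rank $k$, so (5) gives the required affine map for $z^*$. ∎

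**Proof of Corollary 1.** Given a nonzero input to a layer, its pre-activations are independent and symmetric. Each vanishes with probability at most $2^{-7}$. So each neuron is active with probability at least $0.496$. Since $0.496\cdot2.1>1.04$, the Chernoff bound gives $|I_i|\ge k+1$ for all $i$, except with probability $de^{-\Omega(k)}$. Case 1 now follows from Theorem 2.

For case 2 we must check the rank of $\Delta$. Let $\Delta_i$ be the frozen Jacobian of the output of layer $i$ with respect to the first pre-activations. Then $\operatorname{rank}\Delta_1=|I_1|$.

For $i\ge2$, expose the rows $w$ of $W_i$ one at a time. Suppose the rows of $\Delta_i$ exposed so far span a proper subspace of the row space of $\Delta_{i-1}$. Then $w^\top\Delta_{i-1}$ falls in that subspace with probability at most $2^{-b_0}$. Outside these events, each active neuron raises the rank until the whole row space is reached.

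So except with probability $nd\,2^{-b_0}\le\delta$, we have $\operatorname{rank}\Delta_i=\min(|I_i|,\operatorname{rank}\Delta_{i-1})$ for every $i$. Hence $\operatorname{rank}\Delta=\min_i|I_i|\ge k+1$, and Theorem 3 applies. ∎

### A.5 Proofs of the Extensions

**Proof of Theorem 4.** Condition on $z^*$, which is independent of the weights. Let $w_j^\top$ be row $j$ of $W_1$, and let $a_j$ be column $j$ of $W_2$.

Fix a hidden neuron $j$ and delete it from the network. Let $O$ be the set of active outputs of the smaller network. Let the $r\ge|O|-k$ rows of $V'$ be a basis for the left kernel of its frozen Jacobian, restricted to the rows in $O$. Both $O$ and $V'$ are independent of $(a_j,w_j)$.

If $|O|\ge k+n_1/k$, then $rk\ge n_1$. So some nonzero $X\in\mathbb R^{r\times k}$ is orthogonal to the $n_1-1$ matrices $V'(a_l)_Ow_l^\top$ with $l\ne j$. We can choose $X$ independently of $(a_j,w_j)$. The rows of $V'$ are independent, so

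$$(a_j)_O^\top\,V'^\top X\,w_j$$

is a nonzero quadratic polynomial in $(a_j,w_j)$. It vanishes with probability at most $2\cdot2^{-h}$. With probability at least $1-\delta$, this happens for no $j$.

Assume this event, the event of Lemma 2, and $|I_2|\ge k+n_1/k$. If neuron $j$ is inactive, deleting it changes neither the outputs nor the frozen Jacobian. Then $O=I_2$, and $V'$ has the same row space as $V$. For any real $c$ with $VM(c)=0$, taking the inner product of $V'M(c)$ with $X$ gives $c_j=0$.

Thus every kernel vector is supported on $I_1$. The indicator vector of $I_1$ lies in the kernel, so the supports of a kernel basis cover exactly $I_1$.

Finally, the configuration is almost surely constant near $z^*$. If $z^*$ is the only preimage, $J$ must therefore have rank $k$, and step 4 recovers $z^*$. ∎

**Proof of Theorem 5.** Keeping all $n_d$ rows, write $y=2^{b_0d}G(z^*)=Jz^*+\beta$. The entries of $J$ and $\beta$ are integers bounded by $Q_0=Q(b_0)$. Apply Lemma 2 to $2^bAy$, with $Q=n4^bQ_0$. This gives $V$ with $\ker V=\operatorname{col}(AJ)$ and, after rescaling, $t'=VA\beta$.

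Let $B=2^{n+1}nQ_0^2$. We claim that with probability at least $1-\delta$, the matrix $A$ is injective on the span of any $k+1$ integer vectors with entries bounded by $B$. For one such span, injectivity follows from the nonvanishing of a minor, which is a nonzero polynomial of degree at most $k+1$ in $A$. There are at most $(2B+1)^{n^2}$ choices, and $\log B=O(ndb_0)$. A union bound proves the claim.

Apply Lemma 1 with radius $nQ_0$ to

$$\{(c,\lambda)\in\mathbb Z^{n_d+1}:VAc=\lambda t'\}.$$

The span of the returned vectors contains $(\beta,1)$ and all the vectors $(Je_j,0)$.

Conversely, take a returned pair and put $c'=c-\lambda\beta$. Its entries are bounded by $B$, and $VAc'=0$. So $Ac'=AJw$ for some $w$. Injectivity on the span of $c'$ and the columns of $J$ gives $c'=Jw$.

The returned span is therefore exactly the span of $(\beta,1)$ and the vectors $(Je_j,0)$. Its slice at $\lambda=1$ is the affine space $\beta+\operatorname{col}J$. This space contains $y$, and $A$ is injective on it. Inverting $A$ on it and rescaling gives $L$. ∎
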